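# The Most Persistent Loop in a Correlation Matrix Is the Regular 13-Gon

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological Trojan detection filters the neurons of a network by one minus their correlation and looks for a loop of high Vietoris–Rips persistence. We determine how strong this signal can be. For every correlation matrix, of any size and rank, every bar of positive degree has length at most

$$\Lambda=\cos\frac{2\pi}{13}+\cos\frac{3\pi}{13}=1.63396\ldots$$

A bar of this length occurs exactly when the standardized variables form a regular 13-gon, with repetitions allowed. The proof rests on a structure theorem for finite metric spaces: a loop that survives long enough, relative to the largest triangle perimeter, forces the combinatorics of a regular $(3k+1)$-gon.

It follows that two networks have 1D diagrams at bottleneck distance at most $\Lambda/2=0.81698\ldots$. The separation $0.9$ stated by Zheng et al. is therefore impossible. On their Trojaned distribution, softplus networks with 13 hidden neurons come arbitrarily close to $\Lambda/2$.

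## 1 Introduction

A Trojaned network behaves normally until its input contains a trigger. Zheng, Zhang, Wagner, Goswami and Chen [13] detect such networks from the correlations $\rho_{ij}$ between neurons. They build the Vietoris–Rips filtration of $1-\rho_{ij}$, and one of their two strongest features is the length of the longest 1D bar. Their Theorem 1 supports this feature with a clean and a Trojaned network whose 1D diagrams are stated to be at bottleneck distance at least $0.9$.

That construction has eight neurons. **How much further apart can larger or better designed networks be?** All filtration values lie in $[0,2]$, so no bar is longer than $2$. A densely sampled great circle gives a bar of length close to $3/2$, and is a natural guess for the optimum.

The guess is wrong. Removing points from the circle delays the birth of the loop to second order in the spacing, but can delay its death to first order. Regular polygons with $7$, $10$, $13$ and $16$ vertices give lengths of about $1.524$, $1.618$, $1.634$ and $1.631$. We prove that no configuration in any dimension does better than the 13-gon, in any positive degree, and that no other configuration does as well (Theorem 2).

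The difficulty is that a subset of a high-dimensional sphere has no cyclic order. We recover one from the homology class (Theorem 1). This also describes all intervals over which a loop in a correlation matrix can survive (Theorem 3).

The sharp constant for separating two networks is thus $\Lambda/2<0.9$ (Theorem 4). The example of [13] does have a bar of length above $0.9$, but its bottleneck distance is half that length, about $0.455$. With softplus activations we raise this to any value below $\Lambda/2$, on the same distribution.

### 1.1 Related Work

**Bounds on persistence.** Lim, Mémoli and Okutan [11], extending Katz's filling radius estimate [10], bound bar lengths by the spread. For compact geodesic spaces this gives two thirds of the diameter. Balitskiy, Coskunuzer and Mémoli [5] give bounds in terms of widths. These results measure bars in a metric, whereas $1-\rho$ is half a squared distance.

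The closest exact result is by Gómez and Mémoli [9]. They determine the 1D bars of four-point subsets of the 2-sphere, which in our parametrization satisfy death $\le2\cdot$ birth. We restrict neither the number of points nor the dimension. We know of no earlier determination of the longest bar of a correlation matrix.

**Polygons and cyclic order.** The barcodes of regular polygons are known from Adamaszek [1] and Adamaszek and Adams [2]. What is new here is the extremality of the 13-gon. Adamaszek, Adams and Motta [3] study subsets of the circle through the map sending a point to its furthest clockwise neighbor. Our successor map is an analogue that needs no ambient circle.

**Triangle-free graphs.** We use Barmak's theorem on independence complexes of triangle-free graphs [6], and our decomposition into two cones is modeled on his star clusters. Theorem 1 resembles the characterization of blow-ups of Andrásfai graphs by a forbidden hexagon ([7]; see [12, Proposition 3.7]). Its hypothesis is homological, and it yields a different family of graphs. Our last step uses the standard Fourier reduction of a cyclically symmetric semidefinite program, as in [4].

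**Outline.** Sec. 2 fixes the problem. Sec. 3 states the structure theorem, and Sec. 4 its consequences for correlation matrices. Sec. 5 returns to Trojaned networks. Appendix A contains the proofs.

## 2 Problem: The Longest Bar of a Correlation Matrix

A *correlation matrix* is a real positive semidefinite matrix $M=[\rho_{ij}]$ with unit diagonal. This covers Pearson correlations of nonconstant neurons, empirical or exact, as well as cosine similarities. Equivalently, $M$ is the Gram matrix of a finite family $X$ of unit vectors, possibly with repetitions.

The complex at threshold $s$ consists of the sets on which $1-\rho_{ij}\le s$ for all pairs. Homology is taken over an arbitrary fixed field. We write $\mathrm{Dg}(M)$ for the 1D persistence diagram. The bottleneck distance $d_b$ uses the $\ell_\infty$ norm, as in [13]. Matching a bar to the diagonal therefore costs half its length.

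We give $X$ the angular distance and write bars as

$$I(\beta,\theta)=[\,1-\cos\beta,\ 1-\cos\theta\,),\qquad 0\le\beta<\theta\le\pi .$$

The problem is to maximize the length $\ell=\cos\beta-\cos\theta$ over all $M$ and all bars of degree $q\ge1$.

## 3 Method: Recovering a Polygon from a Loop

**Short, far and adjacent pairs.** Let $X$ be a finite metric space, with repeated points allowed, and fix $0\le\beta<\theta$. A pair of points is *short* if its distance is at most $\beta$, and *far* if its distance is at least $\theta$. Points that are not far are *adjacent*. In particular, each point is adjacent to itself.

Let $K\subseteq L$ be the clique complexes of the short pairs and the adjacent pairs. The map $H_q(K)\to H_q(L)$ is nonzero exactly when some bar of degree $q$ in the distance filtration contains $[\beta,\theta)$. For $i\in\mathbb Z_n$, let $|i|$ be the cyclic distance from $i$ to $0$.

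**Theorem 1 (Structure).** *Suppose that every triangle in $X$ has perimeter less than $3\theta-\beta$, and that $H_1(K)\to H_1(L)$ is nonzero. Then for some $k\ge1$ and $n=3k+1$, there is a partition of $X$ into nonempty classes $V_i$, $i\in\mathbb Z_n$, such that:*

1. *$x\in V_i$ and $y\in V_j$ are far if and only if $|i-j|>k$;*
2. *some pair in $V_i\times V_j$ is short if and only if $|i-j|\le1$.*

The conclusion applies to every point of $X$, including points that lie on no chosen representative cycle.

**Application to spheres.** A triangle on the unit sphere has perimeter at most $2\pi$. Hence Theorem 1 applies to correlation matrices whenever $3\theta-\beta>2\pi$.

## 4 Analysis: Which Bars Can Occur

### 4.1 The First Example: Regular Polygons

Let $n=3k+1$ and $\rho_{ij}=\cos(2\pi(i-j)/n)$. The boundary of the polygon appears at angle $2\pi/n$. Three steps of at most $k$ vertices cannot wind around the polygon, so the loop survives until angle $2\pi(k+1)/n$; see Lemma 2. For $k=4$ this gives the interval $I(2\pi/13,10\pi/13)$, of length $\Lambda$.

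### 4.2 The Sharp Bound

**Theorem 2 (The 13-gon).** *Let $M$ be any correlation matrix.*

1. *Every bar of positive degree has length at most $\Lambda$.*
2. *$M$ has a positive-degree bar of length $\Lambda$ if and only if its distinct vectors are exactly the vertices of a regular 13-gon on a great circle.*
3. *Every bar of degree at least two has length less than $1.6$.*
4. *If a 1D bar $I(\beta,\theta)$ has length at least $1.632$, then the conclusion of Theorem 1 holds with exactly $13$ classes.*

### 4.3 All Intervals of Survival

Call $(\beta,\theta)$ *attainable* if $I(\beta,\theta)$ is contained in a 1D bar of some correlation matrix.

**Theorem 3.** *Let $0<\beta<\theta\le\pi$.*

1. *If $3\theta-\beta\le2\pi$, then $(\beta,\theta)$ is attainable.*
2. *If $3\theta-\beta>2\pi$, then $(\beta,\theta)$ is attainable if and only if, for some $k\ge1$, there are unit vectors $u_i^-,u_i^+$, $i\in\mathbb Z_{3k+1}$, with*
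$$\langle u_i^+,u_{i+1}^-\rangle\ge\cos\beta\ \text{ for all }i,\qquad \langle u_i^\pm,u_j^\pm\rangle\le\cos\theta\ \text{ for }|i-j|>k .$$
*The second condition is required for all four choices of signs.*
3. *Every attainable pair satisfies $3\theta-2\beta\le2\pi$. Each regular $(3k+1)$-gon gives equality.*

For each $k$, the condition in part 2 is a semidefinite feasibility problem of order $6k+2$.

## 5 Application: The Largest Gap Between Clean and Trojaned Models

We recall the distributions of [13, Definition 1], with the component indices read as in the accompanying figure and proof. Fix $\eta\in(0,1)$ and $\sigma>0$, and put $a=2\sigma\sqrt{\log(1/\eta)}$. Take four Gaussians of covariance $\sigma^2I$ centered at $\pm ae_1\pm ae_2$.

- $\mathcal D_2$ is their uniform mixture. The label is $1$ when the center has negative first coordinate.
- $\mathcal D_1$ has the same labels, but uses only the two centers with negative second coordinate.
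- $\mathcal D_3$ is the uniform mixture of all four. The label is $1$ when the first two coordinates of the center have opposite signs.

Write $R_{\mathcal D}(f)$ for the classification error of a network $f$. Write $M(f,\mathcal D)$ for the Pearson correlation matrix of its nonconstant hidden neurons.

**Theorem 4.** *Any two correlation matrices satisfy $d_b(\mathrm{Dg}(M),\mathrm{Dg}(M'))\le\Lambda/2$.*

*Conversely, for every $\delta>0$ there are networks $f_1,f_2$, each with one hidden layer of $13$ softplus neurons and a threshold output, such that*

$$R_{\mathcal D_1}(f_1)\le\eta,\qquad R_{\mathcal D_3}(f_2)\le\eta,\qquad R_{\mathcal D_2}(f_2)=\tfrac12,$$

$$d_b\big(\mathrm{Dg}(M(f_1,\mathcal D_2)),\ \mathrm{Dg}(M(f_2,\mathcal D_2))\big)\ge\Lambda/2-\delta .$$

These networks meet the three risk conditions of [13, Theorem 1].

**The example of Zheng et al.** Their clean network has an empty 1D diagram. The neurons of their Trojaned network are the indicators of four half-planes and four quadrants. A quadrant has correlation $1/\sqrt3$ with each half-plane containing it, and these pairs form an 8-cycle. The cycle is filled when the quadrants, which have mutual correlation $-1/3$, become adjacent. The bar is $[1-1/\sqrt3,\,4/3)$, of length $0.9106\ldots$. Their theorem thus holds with "difference in maximum persistence" in place of "bottleneck distance". For that quantity the sharp constant is $\Lambda$.

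**Exact attainment.** Let $p_j=\cos(2\pi j/13)e_1+\sin(2\pi j/13)e_2$. Let $x$ be uniform on $\{\pm1\}^2$, where $x_1$ is the class and $x_2=1$ marks a trigger. The ReLU neurons $\max(0,2+\langle p_j,x\rangle)$ are affine on these inputs and have exactly the correlations of the 13-gon. A threshold output on them computes the backdoored classifier $\mathbf 1\{x_1+x_2>-1\}$. A clean network whose neurons all equal $\max(0,2+x_1)$ is at distance exactly $\Lambda/2$.

## 6 Conclusion

The maximum persistence of a loop in a correlation matrix is $\Lambda$, and only the regular 13-gon attains it. This is a worst-case statement, and it does not bear on the empirical findings of [13] about trained networks. We have not determined the best constant for indicator activations alone, or the best constant in each degree $q\ge2$.

## Appendix A: Theorems and Proofs

Beyond standard algebraic topology, we use two published results.

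- If $G$ is a finite triangle-free graph, the first integral homology group of its independence complex is free abelian [6, Corollary 3.6].
- Changing the filtration values on a finite complex by at most $\varepsilon$ moves its diagrams by at most $\varepsilon$ in $d_b$ [8].

### A.1 Proof: The Structure Theorem

Assume that every triangle has perimeter less than $3\theta-\beta$. We first note:

**(P)** *The two ends of a walk consisting of three far pairs never form a short pair.*

Indeed, suppose $z,x,v,z'$ is such a walk and $z,z'$ is short. Then $z$ is at distance at least $\theta-\beta$ from $v$, so the triangle $z,x,v$ has perimeter at least $3\theta-\beta$. Taking $z=z'$ shows that no three points are pairwise far.

For $v\in X$, let $N(v)$ be the set of points far from $v$. Let $D(v)$ be the set of points adjacent to $v$ that form a short pair with some point of $N(v)$. By (P):

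**(Q)** *Every point of $N(v)$ is adjacent to every point of $N(v)\cup D(v)$.*

Put $X_1=X\setminus N(v)$ and $X_2=N(v)\cup D(v)$. Then $X_1\cap X_2=D(v)$, and every simplex of $K$ lies in $X_1$ or in $X_2$. The induced subcomplex $L[X_1]$ is a cone with apex $v$. By (Q), $L[X_2]$ is a cone with apex any $u\in N(v)$.

Now assume that $H_1(K)\to H_1(L)$ is nonzero. Then $L$ is not a cone, so every $N(v)$ is nonempty.

**Step 1: An integer cocycle.** Some closed walk $\gamma$ in $K$ is nonzero in $H_1(L)$ over our field, and hence over $\mathbb Z$. The complex $L$ is the independence complex of the triangle-free graph of far pairs, so $H_1(L;\mathbb Z)$ is free. There is therefore an integer 1-cocycle $\Omega$ on $L$ with $\Omega(\gamma)\ne0$. Setting $\Omega(x,x)=0$, we have

$$\Omega(x,y)+\Omega(y,z)=\Omega(x,z)$$

for all pairwise adjacent $x,y,z$.

**Step 2: Every far pair has two sides.** For a far pair $x,y$, let $C(x,y)$ be the set of points adjacent to both. On this set define

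$$h_{xy}(z)=\Omega(x,z)+\Omega(z,y).$$

Note that $h_{yx}=-h_{xy}$. If $z,z'\in C(x,y)$ are adjacent, the cocycle identities for $x,z,z'$ and $z,z',y$ give $h_{xy}(z)=h_{xy}(z')$. Points with different values are thus far, and so $h_{xy}$ takes at most two values.

Let $u\in N(v)$. By (Q), $D(v)\subseteq C(v,u)$. We claim that $h_{vu}$ takes two values on $D(v)$. Otherwise it equals some constant $h$ there, where $h$ is arbitrary if $D(v)$ is empty. The formulas

$$\Phi(z)=\Omega(v,z)\quad(z\in X_1),\qquad \Phi(z)=h-\Omega(z,u)\quad(z\in X_2)$$

then agree on the overlap. Every short pair $z,z'$ lies in $X_1$ or $X_2$, so it satisfies $\Omega(z,z')=\Phi(z')-\Phi(z)$. This gives $\Omega(\gamma)=0$, a contradiction.

Hence $C(x,y)$ splits into a nonempty *upper side* and a nonempty *lower side*, according to the value of $h_{xy}$. Moreover:

**(S)** *Two points of $C(x,y)$ are far if and only if they lie on opposite sides.*

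For the remaining direction, a far pair on one side would form a far triangle with any point of the other side.

**Step 3: The successor map.** For $u,u'\in N(v)$ and $z\in D(v)$, (Q) gives $h_{vu'}(z)-h_{vu}(z)=\Omega(u,u')$, which does not depend on $z$. We may therefore choose $g(v)\in D(v)$ that lies on the upper side of $(v,u)$ for *every* $u\in N(v)$. We need four facts.

**(a)** *If $x,y$ are far, then $g(x),g(y)$ are far.*

The point $g(x)$ is on the upper side of $(x,y)$. The point $g(y)$ is on the upper side of $(y,x)$, which is the lower side of $(x,y)$.

**(b)** *The points $x$ and $g^2(x)$ are far.*

Choose $u\in N(x)$, and put $z=g(x)$ and $w=g(u)$. By (a), $z,w$ are far. Both $x$ and $u$ lie in $C(z,w)$, and

$$h_{zw}(u)-h_{zw}(x)=h_{xu}(z)-h_{xu}(w)>0 .$$

So $x$ is on the lower side of $(z,w)$, while $g(z)$ is on the upper side.

**(c)** *No point is far from both $x$ and $g(x)$.*

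This follows from (Q), since $g(x)\in D(x)$.

**(d)** *If $N(x)\subseteq N(x')$, then $N(x)=N(x')$.*

Choose $u\in N(x)$, and choose $z,z'\in D(x)$ on opposite sides of $(x,u)$. All of $u,z,z'$ lie in $N(x')\cup D(x')$. By (Q), any $w\in N(x')$ is adjacent to all three. If $w$ were also adjacent to $x$, it would be a point of $C(x,u)$ adjacent to points on both sides, contrary to (S). So $w\in N(x)$.

**Step 4: A periodic orbit.** Since $X$ is finite, there is a periodic sequence $(y_j)_{j\in\mathbb Z}$ with $y_{j+1}=g(y_j)$. Define

$$T(x)=\{j\in\mathbb Z: x\text{ is far from }y_j\},\qquad S=T(y_0).$$

By (a) and periodicity, $y_i,y_j$ are far if and only if $j-i\in S$. Thus $S=-S$ and $T(y_j)=S+j$. We have $0,1\notin S$, and $2\in S$ by (b).

Two elements of $T(x)$ cannot differ by $1$, by (c). They cannot differ by an element of $S$, such as $2$, because there is no far triangle. In particular, $3\notin S$.

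Since $1,3\notin S$, the points $y_{j+1}$ and $y_{j+3}$ lie in $C(y_j,y_{j+2})$. They are far, so they lie on opposite sides. By (S), no point is adjacent to all of $y_j,\dots,y_{j+3}$. Therefore $T(x)$ meets every four consecutive integers, and **consecutive elements of $T(x)$ differ by $3$ or $4$.**

Suppose $T(x)$ has a gap of length $4$ centered at $j$, meaning that $j-1,j,j+1\notin T(x)$. We claim that

$$N(x)=N(y_j).\tag{1}$$

The points $x$ and $y_j$ are adjacent members of $C(y_{j-1},y_{j+1})$, so they lie on the same side. By (c), every $w\in N(y_j)$ also belongs to $C(y_{j-1},y_{j+1})$. By (S), $w$ lies on the other side and is far from $x$. Hence $N(y_j)\subseteq N(x)$, and (d) gives (1).

**Step 5: The partition.** The set $S$ is periodic and has a gap from $-2$ to $2$. It therefore has a next gap of length $4$. For some $k\ge1$,

$$S\cap[0,3k+3]=\{2,5,\dots,3k-1\}\cup\{3k+3\}.$$

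This gap is centered at $n=3k+1$. By (1), $N(y_0)=N(y_n)$, so $S=S+n$ and

$$S=\{3r+2:0\le r<k\}+n\mathbb Z .$$

Every $T(x)$ has a gap of length $4$. Otherwise it would contain two integers differing by $3k+3\in S$. By (1), $N(x)=N(y_j)$ for some $j$. This $j$ is unique modulo $n$, because the gaps of length $4$ in $S+j$ are centered exactly at $j+n\mathbb Z$.

Place $x$ in the class $V_{kj}$. Since $k$ is invertible modulo $n$, all classes are nonempty. Points of $V_{kj}$ and $V_{kj'}$ are far exactly when $j'-j\in S$. As $k(3r+2)\equiv2k-r\pmod n$, this says that the class indices differ by one of $k+1,\dots,2k$. This proves part 1.

If $2\le r\le n-2$, then $r+n$ lies in $[3k+3,6k]$ and is a sum of three integers from $[k+1,2k]$. Any point of $V_i$ is then joined to any point of $V_{i+r}$ by a walk of three far pairs. By (P), the two points do not form a short pair.

Finally, let $i=kj$. Since $y_j\in D(y_{j-1})$, the point $y_j\in V_i$ forms a short pair with some $y'$ that is far from $y_{j-1}\in V_{i-k}$. Shortness places $y'$ in $V_{i-1}\cup V_i\cup V_{i+1}$, and part 1 leaves only $V_{i+1}$. This proves part 2. ∎

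### A.2 Two Lemmas on Persistence

**Lemma 1.** *Suppose that every triangle has perimeter less than $3\theta-\beta$, and that $H_q(K)\to H_q(L)$ is nonzero for some $q\ge2$. For every $v\in X$ there is $Y\subseteq D(v)$ such that $H_1(K[Y])\to H_1(L[Y])$ is nonzero.*

**Proof.** The complex $L$ is not a cone, so $N(v)\neq\emptyset$. With the notation of Sec. A.1,

$$K=K[X_1]\cup K[X_2]\ \subseteq\ L':=L[X_1]\cup L[X_2]\ \subseteq\ L .$$

Hence $H_q(K)\to H_q(L')$ is nonzero. Both pieces of $L'$ are cones, so the Mayer–Vietoris map $H_q(L')\to H_{q-1}(L[D(v)])$ is injective. By naturality, $H_{q-1}(K[D(v)])\to H_{q-1}(L[D(v)])$ is nonzero. Repeat the argument inside $D(v)$ until the degree is one. ∎

**Lemma 2.** *Let $n=3k+1$, and let $X$ be partitioned into classes $V_i$, $i\in\mathbb Z_n$. Suppose that all pairs in $V_i\times V_j$ are far when $|i-j|>k$. Suppose also that a closed walk of short pairs runs once through the classes in cyclic order. Then $H_1(K)\to H_1(L)$ is nonzero over every field.*

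**Proof.** Represent the indices by $0,\dots,n-1$. For adjacent $x\in V_i$ and $y\in V_j$, let $\Delta(x,y)$ be the integer in $[-k,k]$ congruent to $j-i$. The sum of $\Delta$ around a triangle of $L$ is a multiple of $n$ of absolute value at most $3k$, so it is zero. Thus $(\Delta(x,y)-(j-i))/n$ is an integer cocycle on $L$. It takes the value $1$ on the given walk. ∎

### A.3 Proof: The Sharp Bound

We prove Theorem 2. Let $I(\beta,\theta)$ be a bar of positive degree and length $\ell\ge1.6$. Put

$$c=-\cos(\theta-\beta),\qquad t=-\cos\theta .$$

**Step 1: The perimeter condition holds.** Since $\cos\beta\ge0.6$, we have $\beta<1$, and so $\cos\beta\le1-\beta^2/3$. If $3\theta-\beta\le2\pi$, then

$$\ell\le\cos\beta-\cos\Big(\frac{2\pi}3+\frac\beta3\Big)\le1-\frac{\beta^2}3+\frac12+\frac{\beta}{2\sqrt3}\le\frac32+\frac1{16}<1.6 .$$

Hence $3\theta-\beta>2\pi$.

**Step 2: Two linear bounds on $\ell$.** For $\lambda\in[0,1]$ and $\tau>0$,

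$$\begin{aligned}\ell&=\operatorname{Re}\big(e^{\mathrm i\beta}-\lambda e^{\mathrm i\theta}\big)+(1-\lambda)t\\&\le\sqrt{1+\lambda^2+2\lambda c}+(1-\lambda)t\\&\le\frac{1+\lambda^2+\tau^2}{2\tau}+\frac\lambda\tau\,c+(1-\lambda)t .\end{aligned}\tag{2}$$

The middle line with $\lambda=1$ gives $c\ge0.28$. The choice $\lambda=3/5$, $\tau=4/3$ gives

$$300\,\ell\le353+135c+120t.\tag{3}$$

Let $\beta_0=2\pi/13$ and $\theta_0=10\pi/13$. The corresponding values of $c$ and $t$ are

$$c_0=\cos\frac{5\pi}{13}=0.3546\ldots,\qquad t_0=1-2c_0^2=0.7485\ldots$$

Take $\lambda=\sin\beta_0/\sin\theta_0$ and $\tau=\sin(\theta_0-\beta_0)/\sin\theta_0$. Then $e^{\mathrm i\beta_0}-\lambda e^{\mathrm i\theta_0}=\tau$, so (2) is an equality at $(\beta_0,\theta_0)$. It therefore reads

$$\ell\le\Lambda+\kappa_1(c-c_0)+\kappa_2(t-t_0),\tag{4}$$

where $\kappa_1=\lambda/\tau=0.49702\ldots$ and $\kappa_2=1-\lambda=0.2991\ldots$.

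**Step 3: Fourier reduction.** If the degree is one, apply Theorem 1 to $X$. If it is at least two, fix $v\in X$ and apply Theorem 1 to the set $Y\subseteq D(v)$ from Lemma 1.

In each class $V_i$, choose a point $a_i$ that forms a short pair with some $a_i'\in V_{i+1}$. Since $a_{i-k}$ is far from $a_i'$,

$$\angle(a_{i-k},a_i)\ge\theta-\beta.\tag{5}$$

Put $b_j=a_{kj}$ for $j\in\mathbb Z_n$, and expand $b_j=\sum_{r\in\mathbb Z_n}w_re^{2\pi\mathrm irj/n}$ with complex vector coefficients. By Parseval's identity, $\sum_r\|w_r\|^2=1$. Choose $r$ at random with probability $\|w_r\|^2$, and set

$$\varphi=\frac{2\pi|r|}n\in[0,\pi],\qquad Z=-\cos\varphi .$$

For every integer $s$ we then have

$$\frac1n\sum_j\langle b_j,b_{j+s}\rangle=\mathbb E\cos s\varphi .$$

The points $b_j,b_{j+2}$ are far, because their class indices differ by $2k$. Together with (5), this gives

$$c\le\mathbb EZ,\qquad t\le\mathbb E(1-2Z^2).\tag{6}$$

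If $k\ge5$, then $14k\equiv2k-4\pmod n$ and $k+1\le2k-4\le2k$. So $b_j,b_{j+14}$ are also far, and

$$t\le-\mathbb E\cos14\varphi\qquad(k\ge5).\tag{7}$$

**Step 4: The degree is one.** Suppose the degree is at least two. Every $b_j$ lies in $D(v)$, so $\langle v,b_j\rangle\le-c$. Their mean $w_0$ therefore has norm at least $c$, and $Z=-1$ with probability at least $c^2$. By (6),

$$\mathbb EZ^2=\mathbb E(Z-c)^2+2c\,\mathbb EZ-c^2\ge c^2(1+c)^2+c^2\ge2c^2 .$$

So $t\le1-4c^2$, and (3) gives $300\ell\le473+135c-480c^2$. For $c\ge0.28$ the right side is less than $474$. This contradicts $\ell\ge1.6$ and proves part 3.

**Step 5: The case $k\ge5$.** In (3), bound $116t$ using (6) and the remaining $4t$ using (7). With $\psi=\varphi-\pi/2$ we have $Z=\sin\psi$, and

$$300\,\ell\le469+\mathbb EW(\psi),\qquad W(\psi)=135\sin\psi-232\sin^2\psi+4\cos14\psi .$$

We check that $W<20.6$ on $[-\pi/2,\pi/2]$. The quadratic $135z-232z^2$ attains its maximum $135^2/928<19.7$ at $z=135/464$.

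- If $\psi\le\pi/28$, then $\sin\psi<1/8$, so $W\le13.25+4$.
- If $\pi/28\le\psi\le3\pi/28$, then $\cos14\psi\le0$, so $W<19.7$.
- If $\psi\ge5\pi/28$, then $\sin\psi>1/2$, so $W\le9.5+4$.
- On $[3\pi/28,5\pi/28]$ we have $W''=-135\sin\psi-464\cos2\psi-784\cos14\psi<0$, so $W$ lies below its tangent at $\pi/8$. Here $W(\pi/8)=20.515\ldots$ and $W'(\pi/8)=135\cos(\pi/8)-88\sqrt2=0.272\ldots$. Since $|\psi-\pi/8|<0.17$, we get $W<20.57$.

Hence $\ell<489.6/300=1.632$.

**Step 6: The case $k\le4$.** By (4) and (6), $\ell\le\Lambda+\mathbb EF(Z)$, where

$$F(z)=\kappa_1(z-c_0)-2\kappa_2(z^2-c_0^2)=2\kappa_2(z-c_0)(c_1-z)$$

and $c_1=\kappa_1/(2\kappa_2)-c_0=0.476\ldots$.

For $n\in\{4,7,10\}$, every possible value of $Z$ is below $0.31$ or above $0.8$. On these ranges $F<-0.004$, so $\ell<1.63$. Together with Step 5, this proves part 4.

For $n=13$, every possible value of $Z$ is at most $c_0$ or at least $t_0>c_1$. Thus $F(Z)\le0$, with equality only at $Z=c_0$. This proves part 1.

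**Step 7: Equality.** If $\ell=\Lambda$, then $k=4$, the variable $Z$ equals $c_0$ almost surely, and both inequalities in (6) are equalities. In particular $t=t_0$, and only $w_4$ and $w_{-4}$ can be nonzero. Since $b_j=a_{4j}$, there are real vectors $A,B$ with

$$a_i=A\cos\frac{2\pi i}{13}+B\sin\frac{2\pi i}{13}.$$

All thirteen vectors have norm one, so $A,B$ are orthonormal. The $a_i$ thus form a regular 13-gon on a great circle.

Any $x\in V_i$ is far from both $a_{i+5}$ and $a_{i-5}$, and $a_{i+5}+a_{i-5}=-2t_0a_i$. Hence $-2t_0\langle x,a_i\rangle\le-2t_0$, which forces $x=a_i$.

Conversely, by Lemma 2 the regular 13-gon, with or without repetitions, has a 1D bar containing $I(\beta_0,\theta_0)$. By part 1, this bar has length exactly $\Lambda$. This proves part 2. ∎

### A.4 Proof: The Attainable Intervals

We prove Theorem 3.

**Part 1.** Take the least $k\ge1$ with $2\pi/(3k+1)\le\beta$. Then $\beta\le4\pi/(3k+1)$. For $k=1$ this holds because $\beta<\pi$, and for $k\ge2$ because $\beta<2\pi/(3k-2)$. Therefore

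$$\theta\le\frac{2\pi+\beta}3\le\frac{2\pi(k+1)}{3k+1},$$

and Lemma 2 applies to the regular $(3k+1)$-gon.

**Part 2.** For necessity, apply Theorem 1 and choose a short pair $(u_i^+,u_{i+1}^-)\in V_i\times V_{i+1}$ for each $i$.

For sufficiency, note that $\cos\theta<0$. Both $u_i^-$ and $u_i^+$ have negative inner product with $u_{i+k+1}^+$, so they are not antipodal. Let $V_i$ be a finite subset of the shorter arc between them that contains both endpoints and has gaps at most $\beta$.

Each point of $V_i$ has the form $su_i^-+s'u_i^+$ with $s,s'\ge0$ and $s+s'\ge1$. For $|i-j|>k$, all inner products between $V_i$ and $V_j$ are therefore at most $\cos\theta$. Lemma 2 applies to the disjoint union of the $V_i$.

**Part 3.** We may assume $3\theta-\beta>2\pi$. Apply Theorem 1 and choose the points $a_i$ as in Step 3 of Sec. A.3. By (5), two sides of the triangle $a_0,a_k,a_{2k}$ have length at least $\theta-\beta$. The third is a far pair. The perimeter is at most $2\pi$, so $3\theta-2\beta\le2\pi$. The pairs in Sec. 4.1 give equality. ∎

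### A.5 Proof: The Largest Gap Between Networks

We prove Theorem 4. Matching every bar of both diagrams to the diagonal costs at most $\Lambda/2$, by Theorem 2. This is the upper bound.

For the construction, let $s(u)=\log(1+e^u)$ be the softplus function. It is increasing and 1-Lipschitz, and $s(u)=\log2+u/2+u^2/8+O(u^4)$. For each of the four Gaussians, and each of the first two coordinates, the probability that the sign differs from that of the center is at most $\frac12e^{-a^2/(2\sigma^2)}=\eta^2/2$.

**The clean network.** Let all thirteen neurons equal $s(x_1)$, and put $f_1(x)=\mathbf 1\{s(x_1)<\log2\}$. Then $R_{\mathcal D_1}(f_1)\le\eta^2/2$. All correlations equal one, so the 1D diagram is empty.

**The Trojaned network.** With $p_j$ as in Sec. 5 and $\varepsilon>0$, put

$$v_j(x)=s(\varepsilon\langle p_j,x\rangle),\qquad G_\varepsilon(x)=\sum_{j\in\mathbb Z_{13}}\sin\frac{4\pi j}{13}\,v_j(x),\qquad f_2=\mathbf 1\{G_\varepsilon<0\}.$$

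By orthogonality of characters, the constant and linear terms of $G_\varepsilon$ vanish, and

$$\varepsilon^{-2}G_\varepsilon(x)\longrightarrow\frac{13}{16}x_1x_2\qquad(\varepsilon\to0).$$

So $f_2\to\mathbf 1\{x_1x_2<0\}$ almost everywhere. The limiting classifier has error at most $\eta^2<\eta$ on $\mathcal D_3$. Hence $R_{\mathcal D_3}(f_2)\le\eta$ for small $\varepsilon$.

The reflection $x_2\mapsto-x_2$ preserves $\mathcal D_2$, including its labels. It exchanges $v_j$ and $v_{-j}$, and so changes the sign of $G_\varepsilon$. For small $\varepsilon$, the function $G_\varepsilon$ is analytic and not identically zero, so its zero set has measure zero. Therefore $R_{\mathcal D_2}(f_2)=1/2$.

**The diagrams.** By dominated convergence, $(v_j-\log2)/\varepsilon\to\langle p_j,x\rangle/2$ in $L^2(\mathcal D_2)$. Under $\mathcal D_2$, the vector $(x_1,x_2)$ has covariance $(a^2+\sigma^2)I$. Thus $M(f_2,\mathcal D_2)$ converges entrywise to the Gram matrix of the regular 13-gon. That matrix has longest bar $\Lambda$, so its diagram is at distance $\Lambda/2$ from the empty diagram. By stability, the distance between the diagrams of $f_1$ and $f_2$ tends to $\Lambda/2$. ∎
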